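# Will There Be Another Offer? Search without Priors when Offers May Run Out

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent without recall receives at most $n$ independent offers from an unknown distribution on $[0,1]$. After each rejection a further offer arrives with a constant but unknown probability. She commits to a rule that minimizes her maximal loss relative to an agent who knows the distribution and the probability. For two offers Bergemann and Schlag found the value $1/9$. We show that as $n\to\infty$ the value is
$$\frac1e-(1+o(1))\frac{\ln\ln n}{2e\ln n}.$$
Thus $n$ identically distributed offers are as hard as about $\ln n/\ln\ln n$ arbitrary ones. Revealing the offer distribution to the agent asymptotically halves this number, for the worst distribution. Under ex post regret the number is about $(\ln n)/2$. A constant reservation price, even a random one, misses the optimal second-order term of the loss. For deterministic rules we obtain the exact value for every $n$.

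Keywords: search, unknown horizon, minimax loss, minimax regret.

JEL codes: C44, D81, D83

## 1 Introduction

A worker who turns down a job takes two risks. The next offer may be worse, and there may be no next offer. She will rarely know the odds of either.

Bergemann and Schlag (2011, Section 3.2) study this situation when there are at most two offers. Both come from one unknown distribution $G$, and the second arrives with an unknown probability $\delta$. A rule is judged by its largest loss relative to an agent who knows $G$ and $\delta$. The best rule loses $1/9$, far less than the $1/4$ that is unavoidable with two unrelated offers. So the common distribution gives the agent substantial protection.

How much of this protection is left when the doubt about a further offer returns after every rejection? A long search produces data on $G$. It never produces a usable observation of offers running out, because the first such observation ends the search.

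We answer the question on the following scale. Against $k$ arbitrary offers the minimax loss is $(1-1/k)^k$, which increases to $1/e$ (Hill and Kertz, 1983). The *effective number* of offers in a search problem is the $k$ that gives the same value. Our results for at most $n$ identically distributed offers with unknown $\delta$ are as follows. All entries hold up to a factor $1+o(1)$ as $n\to\infty$.

| Criterion | $1/e$ minus the minimax value | Effective number |
|---|---|---|
| Regret, $G$ unknown | $1/(e\ln n)$ | $(\ln n)/2$ |
| Loss, $G$ unknown | $\ln\ln n/(2e\ln n)$ | $\ln n/\ln\ln n$ |
| Loss, worst known $G$ | $\ln\ln n/(e\ln n)$ | $\ln n/(2\ln\ln n)$ |

So the protection vanishes, but very slowly. The rule behind the second line builds a short list of offers as they arrive and hedges only among those on the list. By contrast, an agent who is sure to receive all $n$ offers can keep her loss at or below $0.190$ for every $n$. This follows from the bound of Mahdian et al. (2026) for offers in random order.

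In the main lower bound nature uses a hidden ceiling. She draws offers from one fixed distribution and ends the search just before the first draw above the ceiling. This generates independent offers and a constant continuation probability, and it reveals nothing about how much higher the ceiling lies. The upper bounds on loss use the fact that the informed agent also risks running out of offers. She therefore gains little from waiting for small improvements.

The constant $1/e$ is familiar, and our contribution lies in the second-order terms and their constants. The closest work besides Bergemann and Schlag (2011) is Allaart (2004). He uses the results of Hill and Kertz (1983) to compare an agent who knows the number of offers with one who knows only its distribution. Applied directly to our problem, the Hill–Kertz inequality bounds the effective number by $n$. Hajiaghayi et al. (2007), Alijani et al. (2020) and Giambartolomei et al. (2025) study payoff ratios under uncertain horizons. From the first two we take the idea of pairing ever rarer values with ever longer horizons. Abdel-Hamid et al. (1982) treat the ordinal secretary problem with an unknown number of candidates. Schlag and Zapechelnyuk (2021) consider search without priors under free recall and a known discount factor. We know of no earlier determination of the rates in the table.

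Section 2 contains the model and two tools. Section 3 treats an unknown offer distribution and Section 4 a known one. Section 5 concludes.

## 2 The Model

Let $V_1,V_2,\dots$ be independent draws from a distribution $G$ on $[0,1]$. The first $N$ of them are offered to the agent, one per round. The number $N\le n$ is independent of the draws, with
$$P(N\ge t)=\delta^{t-1},\qquad t=1,\dots,n,$$
where $n\ge2$ and $\delta\in[0,1]$. An accepted offer pays its value and ends the search. A rejected offer is gone. The payoff is $0$ if no offer is accepted.

A rule $s$ assigns an acceptance probability to each history of offers. It induces a randomized stopping time $\tau\in\{1,\dots,n,\infty\}$, the round in which the agent would accept if all $n$ offers were made. Its payoff is
$$\pi(s,G,\delta)=\sum_{t=1}^n\delta^{t-1}E[V_t;\tau=t].$$
Hence $\delta$ can also be read as an unknown discount factor.

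Let $U(G,\delta)=\max_s\pi(s,G,\delta)$. Backward induction gives $U=u_n$, where $u_0=0$ and $u_i=E\max\{V_1,\delta u_{i-1}\}$. The *informed rule* attains $U$ by accepting in round $t$ if and only if $V_t\ge\delta u_{n-t}$. Its cutoffs are nonincreasing in $t$ and the last one is $0$.

### 2.1 Loss and Regret

Write $Y_t=\max_{i\le t}V_i$. Loss and regret are
$$L(s,G,\delta)=U(G,\delta)-\pi(s,G,\delta),\qquad R(s,G,\delta)=EY_N-\pi(s,G,\delta).$$
The agent knows $n$ and commits to her rule. We study
$$\bar K_n=\sup_G\inf_s\sup_\delta L,\qquad \bar L_n=\inf_s\sup_{G,\delta}L,\qquad \bar R_n=\inf_s\sup_{G,\delta}R .$$
In $\bar K_n$ the rule may depend on $G$. Clearly $\bar K_n\le\bar L_n\le\bar R_n$.

Throughout, $S=\ln n$ and $\ell=\ln\ln n$. Asymptotic statements refer to $n\to\infty$ and are uniform in $G$, in $\delta$ and in priors over them.

### 2.2 Arbitrary Offers

For $k\ge2$ let
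$$\lambda_k=\Big(1-\frac1k\Big)^k=\frac1e-\frac1{2ek}+O(k^{-2}).\tag{1}$$
Note that $\lambda_k\ge1/4$.

The *hedging rule* with parameter $\lambda\in(0,1)$ treats a sequence $x_1,x_2,\dots$ in $[0,1]$ as follows. Put
$$y_0=\lambda,\qquad y_i=\max\{y_{i-1},x_i\},\qquad q_i=1-y_{i-1}/y_i .$$
Draw $\xi$ uniformly from $(0,1]$ and accept the first offer $i$ with $q_1+\dots+q_i\ge\xi$. This is the threat-based method of El-Yaniv et al. (2001) in additive form (see Wang et al., 2016).

**Lemma 1** *If the sequence ends after $m$ offers, the hedging rule earns at least $y_m-\lambda-(\sum_{i\le m}q_i-1)^+$ in expectation. If $\lambda=\lambda_k$ and $m\le k$, then $\sum_{i\le m}q_i\le1$.*

**Proof.** We have $q_ix_i=y_i-y_{i-1}$. Offer $i$ is accepted with probability at most $q_i$, and the shortfalls add up to $(\sum q_i-1)^+$. This gives the first claim. For the second, pad the sequence with zeros to length $k$. The inequality of arithmetic and geometric means gives $\sum q_i\le k(1-(\lambda/y_k)^{1/k})\le k(1-\lambda_k^{1/k})=1$. ■

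The matching example is a *ladder* of values $v_1<\dots<v_k$ with a random top rung $J\in\{1,\dots,k\}$:
$$v_j=(1-1/k)^{k-j},\qquad P(J\ge j)=(1-1/k)^{j-1}.$$
Direct calculation gives
$$xP(v_J\ge x)\le v_1\ \text{ for all }x\in[0,1],\qquad Ev_J=v_1+\lambda_k.\tag{2}$$
If nature offers $v_1,\dots,v_J$ followed by zeros, no rule earns more than $v_1$ on average. Together with Lemma 1, this shows that $\lambda_k$ is the minimax loss for $k$ heterogeneous offers in fixed order, in line with Hill and Kertz (1983). In particular, the value $1/4$ in Proposition 4 of Bergemann and Schlag (2011) is correct for two offers but not for more.

### 2.3 A Hidden Ceiling

Let $F$ be a distribution function on $[0,1]$. For a ceiling $c$ with $F(c)>0$, let $G_c$ be $F$ conditioned on $[0,c]$, and let $\delta_c=F(c)$.

Draw from $F$ and keep the draws that precede the first one above $c$, up to at most $n$ of them. Conditional on keeping at least one, the kept draws have the law of the offers under $(G_c,\delta_c)$. The conditioning event has probability $\delta_c$. Therefore
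$$\delta_c\,\pi(s,G_c,\delta_c)=E_F[V_\tau;\ \tau\le n,\ Y_\tau\le c].\tag{3}$$

**Lemma 2** *Let $C$ be a random ceiling with $F(C)>0$ almost surely and $xP(C\ge x)\le w$ for all $x\in[0,1]$. Then $E[\delta_C\,\pi(s,G_C,\delta_C)]\le w$ for every rule $s$.*

**Proof.** On the right of (3), the law of the draws and of $\tau$ does not depend on $c$. Given $V_\tau=x$, the event $Y_\tau\le C$ has probability at most $P(C\ge x)$. ■

## 3 Unknown Distribution of Offers

### 3.1 Minimax Loss

Let the agent break ties between offers by independent uniform labels. An offer is a *record* if it ranks above all earlier ones. By symmetry, round $t$ brings a record with probability $1/t$, and rounds $t+1,\dots,t'$ bring none with probability $t/t'$.

Fix integers $A,b\ge2$ and put $\Delta=1/(8A^2b)$. Divide the rounds into *periods* $[b^i,b^{i+1})$, $i=0,1,\dots$. An offer is *listed* if at least one of the following holds:

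(a) it is the first record of its period;

(b) it exceeds the best previously listed offer by more than $\Delta$;

(c) it is among the first $A^2$ records in the rounds $t>n/A$.

The first offer is always listed, and at most
$$k=1+\lfloor\log_bn\rfloor+8A^2b+A^2\tag{4}$$
offers are listed. The *shortlist rule* rejects unlisted offers and applies the hedging rule with parameter $\lambda_k$ to the listed ones.

**Proposition 1 (Unknown Distribution and Continuation)** *Minimax loss satisfies*
$$\bar L_n=\frac1e-\frac{\ln\ln n+O(\ln\ln\ln n)}{2e\ln n}.$$
*The upper bound is attained by the shortlist rule with $A=\lceil\ell^2\rceil$ and $b=\lceil S/\ell^6\rceil$.*

The rate has a simple explanation. Neighboring rungs of a ladder with $k$ rungs differ by an amount of order $1/k$. The informed agent aims for the top rung only if her risk of missing it is of that order or less. Under a hidden ceiling this requires each rung to be about $k$ times rarer than the one below. So the ladder fits into $n$ rounds when $k^k\approx n$.

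**Proof.** *Lower bound.* Take any $k\ge2$ and put $b=n^{1/k}$. Let $F$ be supported on the ladder with $P_F(V_1\ge v_j)=b^{1-j}$, and let $C=v_J$.

An agent who knows that the ceiling is $v_j$ can wait for $v_j$. Under $F$, the first draw of value at least $v_j$ exceeds $v_j$ with probability at most $1/b$. It comes after round $n$ with probability at most $(1-b/n)^n\le1/b$. So (3) gives $\delta_CU(G_C,\delta_C)\ge C-2/b$. By Lemma 2 and (2), every rule satisfies
$$\sup_{G,\delta}L\ \ge\ E[\delta_CL(s,G_C,\delta_C)]\ \ge\ \lambda_k-2n^{-1/k}.$$
For $k=\lfloor S/\ell\rfloor$ we have $n^{-1/k}\le1/S$. By (1), $\bar L_n\ge1/e-(\ell+O(1))/(2eS)$.

*Upper bound.* Now let $A$, $b$ and $k$ be as in (4). We show that the shortlist rule has loss at most
$$\lambda_k+\frac1{2A^3b}.\tag{5}$$
Let $M_t$ be the best listed value among $V_1,\dots,V_t$. By (b), $M_t\ge Y_t-\Delta$. By Lemma 1 the rule earns at least $E\max\{\lambda_k,M_N\}-\lambda_k$.

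Let $\tau\le n$ be the stopping time of the informed rule, and let $D=\{\tau\le N,\ M_N<V_\tau\}$. If $N<\tau$, the informed agent gets nothing, while $\max\{\lambda_k,M_N\}\ge1/4$. Hence
$$L\le\lambda_k+\Delta P(D)-\tfrac14P(N<\tau).\tag{6}$$
Since the first offer is listed, $D$ implies $\tau\ge2$. We may thus assume $P(\tau\ge2)>0$.

Let $m\ge1$ be the smallest integer with $P(\tau>1+m\mid\tau\ge2)\le1/2$. By minimality,
$$P(N<\tau)=E[1-\delta^{\tau-1}]\ge\tfrac12(1-\delta^m)P(\tau\ge2).\tag{7}$$
The informed cutoffs are nonincreasing, so the probability of rejecting in a given round is nonincreasing as well. It follows that $P(\tau>1+Am)\le2^{-A}$.

Let $T$ be the smallest power of $b$ with $T\ge1+Am$. Then $T\le Abm$. Consider four events.

1. *$M_n<Y_n$.* The rounds in $(n/A,n]$ contain no record with probability at most $1/A$. They contain at most $A$ records in expectation, hence more than $A^2$ with probability at most $1/A$. In all other cases (c) lists the last record. So this event has probability at most $2/A$.

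2. *$\tau>T$.* This has probability at most $2^{-A}\le1/A$.

3. *None of $V_T,\dots,V_{AT}$ is a record.* This has probability at most $1/A$.

4. *$\tau\ge2$ and $N<\min\{n,AT\}$.* We have $1-\delta^{AT}\le1-\delta^{A^2bm}\le A^2b(1-\delta^m)$. By independence and (7), this event has probability at most $2A^2b\,P(N<\tau)$.

Suppose that $D$ occurs and none of the four events does. Then $N<n$ by the first, so $N\ge AT$ by the fourth. By the third, the first record from round $T$ onwards is offered. It is listed by (a), because $T$ starts a period. By the second, its value is at least $V_\tau$. This contradicts $D$. Therefore
$$P(D)\le4/A+2A^2b\,P(N<\tau).$$
Insert this into (6). The terms in $P(N<\tau)$ cancel by the choice of $\Delta$, and (5) follows.

For the stated parameters, $1/(A^3b)=O(1/S)$, $A^2b=O(S/\ell^2)$ and $\ln b=\ell-6\ln\ell+o(1)$. Hence $1/k=(\ell+O(\ln\ell))/S$, and (1) completes the proof. ■

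### 3.2 Minimax Regret

The benchmark for regret never ends up empty-handed, so the last term of (6) has no counterpart. This changes the rate.

**Proposition 2 (Regret)** *Minimax regret satisfies*
$$\bar R_n=\frac1e-\frac{1+o(1)}{e\ln n}.$$

There are about $\ln n$ records among $n$ offers, yet the effective number is only half of that. The ladder has equal steps on a logarithmic scale, and nature cannot space records evenly. In the construction below the steps are exponentially distributed, which doubles their mean square. The ceiling follows the least favorable distribution of valuations in Bergemann and Schlag (2008).

**Proof.** *Lower bound.* Put $\sigma=S-\sqrt S$ and let $Z$ and $\zeta$ be standard exponential. Define $F$ and $C$ by
$$F=\text{law of }\exp(\min\{Z/\sigma,1\}-1),\qquad C=\exp(\min\{\zeta,1\}-1).\tag{8}$$
Then $xP(C\ge x)\le1/e$ for all $x$, $EC=2/e$, and
$$E\delta_C=1-\int_0^1e^{-(\sigma+1)z}dz=1-\frac1\sigma+O(\sigma^{-2}).$$

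In an infinite sequence from $F$, let $Y^*$ be the best draw before the first one above $C$, with $Y^*=0$ if the very first draw is above $C$. If $\zeta\ge1$, then $Y^*=1$. If $\zeta<1$, the lack of memory of the exponential distribution gives $P(Y^*\ge Ce^{-x/\sigma}\mid\zeta)=1-e^{-x}$ for $0\le x\le\sigma\zeta$. In that case
$$E[Y^*\mid\zeta]=C\,\frac{\sigma}{\sigma+1}\big(1-e^{-(\sigma+1)\zeta}\big).$$
Integrating over $\zeta$ yields $EY^*=2/e-2/(e\sigma)+O(\sigma^{-2})$.

Keeping at most $n$ draws changes $Y^*$ only if none of the first $n$ equals $1$. This has probability at most $\exp(-e^{\sqrt S})$. By the construction in Section 2.3 and Lemma 2, every rule therefore satisfies
$$E[\delta_CR(s,G_C,\delta_C)]\ge\frac1e-\frac2{e\sigma}-O(\sigma^{-2}).$$
Division by $E\delta_C$ gives $\bar R_n\ge1/e-1/(e\sigma)-O(\sigma^{-2})$.

*Upper bound.* Fix $a\in(0,1)$ and apply the hedging rule with $\lambda=\exp(-1-a/S)$ to all offers. Let $q=\sum_{i\le n}q_i$. Since $q\le\ln(1/\lambda)=1+a/S$, Lemma 1 gives
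$$R\le\lambda+\frac aS\,P(q>1).$$
As $a$ can be taken arbitrarily close to $1$, it suffices to show that $P(q>1)\to0$ uniformly in $G$.

Write $V_t=f(Z_t)$, with $f$ nondecreasing and the $Z_t$ independent standard exponentials. The record values of $(Z_t)$ form a Poisson process of rate one. Put $g(0)=0$ and $g(z)=\ln(\max\{\lambda,f(z)\}/\lambda)$ for $z>0$.

Let $h=S^{1/10}$ and $p=\lceil S/h\rceil+1$. Divide $[0,ph]$ into $p$ *intervals* of length $h$, and cut these into *pieces* at the Poisson points. By the union bound and the Chernoff bound, with probability tending to one, $\max_{t\le n}Z_t\le ph$ and no interval has more than $2h$ pieces.

Let $d$ denote the increment of $g$ over a piece, and put $\varphi(d)=d-1+e^{-d}\ge d^2/2-d^3/6$. On the event just described, subadditivity of $1-e^{-d}$ gives
$$q\le\sum_{\text{pieces}}(1-e^{-d})=g(ph)-\sum_{\text{pieces}}\varphi(d).$$
We are done if $g(ph)\le1$. Otherwise $1<g(ph)\le1+a/S$, and it suffices to show that $\sum\varphi(d)\ge a/S$ with probability tending to one.

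Let $m_i$ be the increment of $g$ over interval $i$. Call the interval large if $m_i>S^{-2/3}$, and small otherwise. Suppose first that the large intervals have total increment at least $S^{-1/10}$. By Cauchy–Schwarz within each of them,
$$\sum d^2\ge\frac{S^{-2/3}S^{-1/10}}{2h}=\frac12S^{-13/15}.$$
This suffices, as $\varphi(d)\ge d^2/6$ for $d\le2$.

Suppose next that the small intervals have total increment at least $1-S^{-1/10}$. Let $X_i$ be the sum of $d^2$ over the pieces of interval $i$. Let $\nu$ be the measure of mass $m_i$ that $g$ induces on this closed interval. Two points $z,z'$ lie in the same piece with probability $e^{-|z-z'|}$, so
$$EX_i=\langle\nu,\nu\rangle,\qquad\text{where }\langle\nu,\omega\rangle=\iint e^{-|z-z'|}\,d\nu(z)\,d\omega(z').$$
This form is positive semidefinite. Let $\omega$ be Lebesgue measure on the interval plus a unit atom at each end. Then $\int e^{-|z-z'|}d\omega(z')=2$ throughout the interval. Hence $\langle\nu,\omega\rangle=2m_i$ and $\langle\omega,\omega\rangle=2(h+2)$, and Cauchy–Schwarz gives $EX_i\ge2m_i^2/(h+2)$.

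The sum $X$ of the $X_i$ over the small intervals thus satisfies
$$EX\ge\frac{2(1-S^{-1/10})^2}{p(h+2)}=\frac{2-o(1)}S.$$
Its terms are independent and lie in $[0,S^{-4/3}]$, so $\operatorname{Var}X\le S^{-4/3}EX=o((EX)^2)$. By Chebyshev's inequality, $X\ge(2-o(1))/S$ with probability tending to one. On small intervals $\varphi(d)\ge(1-o(1))d^2/2$, which finishes the proof. ■

### 3.3 Reservation Prices

A *reservation price rule* draws a cutoff $\kappa$ once, from any distribution, and accepts the first offer of value at least $\kappa$. It may accept any offer in round $n$.

**Proposition 3 (Random Reservation Prices)** *Every reservation price rule has maximal loss at least $1/e-(1+o(1))/(e\ln n)$.*

Such rules therefore realize a vanishing fraction of the improvement over $1/e$ that Proposition 1 shows to be possible.

**Proof.** Take $F$ and $C$ from (8). Let offers be distributed as $\min\{V,C\}$ with $V\sim F$, and let $\delta=1-e^{\sqrt S/2}/n$.

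An offer equals $C$ with probability at least $e^{-\sigma}=e^{\sqrt S}/n$. Waiting for it fails with probability at most $e^{-\sqrt S/2}+e^{-\sqrt S}$. So the informed agent earns on average at least $2/e-o(1/S)$.

Round $n$ is reached with probability $o(1/S)$. Before then, a cutoff $\kappa>C$ earns nothing. A cutoff $\kappa\le C$ earns at most
$$E_F[V\mid V\ge\kappa]\le\max\{\kappa,1/e\}\,\frac{\sigma}{\sigma-1}.$$
Since $\max\{\kappa,1/e\}P(C\ge\kappa)\le1/e$, the rule earns on average at most $\sigma/(e(\sigma-1))+o(1/S)$. ■

### 3.4 Deterministic Rules

Let $\alpha_n=\max_{x\in[0,1]}(x-x^n)=(n-1)n^{-n/(n-1)}$ and $\kappa_n=\alpha_n/(1+\alpha_n)$.

**Proposition 4 (Deterministic Rules)** *For every $n\ge2$, accepting the first offer of value at least $\kappa_n$ minimizes both maximal loss and maximal regret among deterministic rules. Both values equal $\kappa_n$.*

For $n=2$ this is the value $1/5$ of Bergemann and Schlag (2011). Further, $\kappa_3\approx0.278$, $\kappa_{10}\approx0.411$ and $\kappa_n\to1/2$. Allaart (2007, Theorem 4.4) obtains the analogous cutoff among threshold rules under Poisson arrivals.

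**Proof.** Write $\kappa=\kappa_n$, so that $\kappa=(1-\kappa)\alpha_n$. A rule that rejects a first offer of $\kappa$ loses $\kappa$ when all offers equal $\kappa$ and $\delta=0$. If the rule accepts it, let $\delta=1$ and let offers equal $\kappa$ with probability $x$ and $1$ otherwise. The loss is then at least $(1-\kappa)(x-x^n)$, which equals $\kappa$ for the maximizing $x$.

For the stated rule, condition on $N$ and on which offers are at least $\kappa$. If there are none, regret is at most $\kappa$. If there are $j\ge1$, they are independent with a common distribution function $H$ on $[\kappa,1]$. Regret is then $\int_\kappa^1(H(v)-H(v)^j)\,dv\le(1-\kappa)\alpha_n=\kappa$. ■

## 4 Known Distribution of Offers

We now tell the agent $G$ and leave only $\delta$ unknown.

**Proposition 5 (Known Distribution, Unknown Continuation)** *For the worst known distribution, minimax loss satisfies*
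$$\bar K_n=\frac1e-\frac{\ln\ln n+O(\ln\ln\ln n)}{e\ln n}.$$

Knowing $G$ thus asymptotically doubles the distance to $1/e$. Nature can no longer remove high values when the search is likely to be short, and the agent recognizes a high offer that arrives unusually early. To make such luck rare, nature needs a second factor of about $k$ between rungs. The ladder now fits when $k^{2k}\approx n$.

**Proof.** *Lower bound.* Put $b=n^{1/(2k)}$. Let $G$ be supported on the ladder with $P(V_1\ge v_j)=b^{2-2j}$, and let $\delta=1-b^{1-2J}$.

Given $J=j$, we have $EN\le b^{2j-1}$. So an offer above $v_j$ is made with probability at most $1/b$. The law of $V_\tau$ does not depend on $J$, and (2) shows that every rule earns on average at most $v_1+1/b$.

The first draw of value at least $v_j$ has expected index $b^{2j-2}$. Waiting for it fails with probability at most $b^{2j-2}(1-\delta)+b^{2j-2}/n\le2/b$. Hence $\bar K_n\ge\lambda_k-3/b$. The choice $k=\lfloor S/(2\ell)\rfloor$ gives $\bar K_n\ge1/e-(\ell+O(1))/(eS)$.

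*Upper bound.* Fix $G$ and drop it from the notation. Loss is affine in the vector $(E[V_t;\tau=t])_{t\le n}$, and these vectors form a bounded convex set. By the minimax theorem (Fan, 1953), applied to its closure, it suffices to bound
$$\int U\,d\mu-W,\qquad W=\max_s\int\pi(s,\delta)\,d\mu(\delta),$$
for every finitely supported prior $\mu$ on $\delta$.

Capping $\delta$ at $1-1/(nS)$ changes each payoff by at most $1/S$, so we assume this cap. For $0\le j\le\log_2(nS)$, *cell* $j$ consists of the support points with $2^{-j-1}<1-\delta\le2^{-j}$. Let $Q(\delta)=\mu([\delta,1])$. Let $m(\delta)$ be the mass of the points that lie in the cell of $\delta$ and strictly below $\delta$.

*Step 1: imitating an informed agent.* We claim that at each support point
$$W\ge U(\delta)\big(Q(\delta)+m(\delta)/2\big).\tag{9}$$
Assume $U(\delta)>0$ and use the informed rule for $\delta$. It earns at least $U(\delta)$ at every $\delta'\ge\delta$.

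For $\delta'<\delta$, consider the probability weights $a_t=\delta^{t-1}E[V_t;\tau=t]/U(\delta)$. They satisfy
$$\sum_{t>i}a_t=\delta^iP(\tau>i)\,\frac{u_{n-i}}{u_n}\le\delta^i.$$
So they are stochastically dominated by the geometric weights $(1-\delta)\delta^{t-1}$. The payoff at $\delta'$ is therefore
$$U(\delta)\sum_ta_t(\delta'/\delta)^{t-1}\ge U(\delta)\,\frac{1-\delta}{1-\delta'}.$$
Within a cell this is at least $U(\delta)/2$, which proves (9).

In particular $\mu(U\ge x)\le W/x$, so that $\int U\,d\mu-W\le W\ln(1/W)$. This is below $1/4$ when $W\le1/10$. From now on let $W>1/10$.

*Step 2: merging values of $\delta$.* Put
$$A=\lceil\ell^2\rceil,\qquad\Delta=A/S,\qquad h=\lfloor\log_2(S^2/A^7)\rfloor,\qquad B=2^h.$$
Form groups of $h$ consecutive cells. Within a group, $1-\delta$ varies by a factor of at most $B$. Split each group, in increasing order of $\delta$, into *blocks*: start a block with the next point and extend it as long as its mass remains at most $\Delta$.

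Each block is a single point or has mass at most $\Delta$. Two consecutive blocks of a group have joint mass above $\Delta$. So the number of blocks is at most
$$k=\Big\lceil1+\frac{\log_2(nS)}h+\frac2\Delta\Big\rceil,\qquad\text{and}\qquad\frac1k=\frac{2\ell+O(\ln\ell)}S.\tag{10}$$

Let $\bar Q(\delta)$ be the mass of the block of $\delta$ together with all higher blocks. Write $Q_i$ for its value on block $i$, and put $x_i=\min\{1,W/Q_i\}$. Let $I$ be the block of a $\delta$ drawn from $\mu$. Apply the hedging rule with parameter $\lambda_k$ to $x_1,\dots,x_I$. It earns $\sum_iq_ix_iQ_i\le W$, so Lemma 1 gives $Ex_I\le W+\lambda_k$.

Define $\gamma(\delta)=U(\delta)\bar Q(\delta)-W$. Where $\gamma>0$, both $U$ and $\bar Q$ exceed $1/10$. Hence $U\le\min\{1,W/\bar Q\}+10\gamma^+$, and
$$\int U\,d\mu-W\le\lambda_k+10\int\gamma^+d\mu.\tag{11}$$

Since $\bar Q-Q\le\Delta$, inequality (9) gives $\gamma\le U\cdot(\Delta-m/2)\le\Delta$. It also gives $\gamma\le0$ at the first point of each block. So a point with $\gamma>0$ has $m<2\Delta$ and has mass at most $\Delta$. Applying this to the highest such point in a cell shows that $\{\gamma>0\}$ has mass at most $3\Delta$ in each cell.

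Call a cell *bad* if it contains a point with $\gamma>3/S$. Then
$$\int\gamma^+d\mu\le\frac3S+\frac{3A^2}{S^2}\cdot\#\{\text{bad cells}\}.$$
By (1), (10) and (11), it remains to show that there are $O(S/A^2)$ bad cells.

*Step 3: bad cells create chances for early luck.* Let $u(\delta)=\lim_iu_i$ be the informed value with unlimited offers. It is nondecreasing in $\delta$, lies between $U(\delta)$ and $1$, and satisfies
$$E(V_1-\delta u(\delta))^+=(1-\delta)u(\delta).\tag{12}$$
Define
$$g_j=u(1-2^{-j-2})-u(1-2^{-j}),\qquad
\eta_j=\int_{\{2^j(1-\delta)\le B\}}\frac{2^j(1-\delta)}B\,d\mu,\qquad
t_j=\frac{2^j}{A^2B}.$$
Then $\sum_jg_j\le2$ and $\sum_j\eta_j\le2$. Discard the cells with $g_j>A^2/S$, with $\eta_j>A^2/S$, or with $t_j<1$. There are $O(S/A^2)$ of them.

Let $j$ be a remaining bad cell and $\delta$ a point in it with $\gamma(\delta)>3/S$. Put $\rho=1-\delta$. For large $n$ we have $\rho\le2^{-j}\le1/S$. Let
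$$\delta'=1-\rho/2,\qquad r=\delta u(\delta),\qquad r'=\delta'u(\delta').$$
Then $r\ge U(\delta)-1/S$ and $u(\delta')-u(\delta)\le A^2/S$, so $0\le r'-r\le2A^2/S$. By (12) and $u(\delta)>1/10$, for large $n$,
$$(r'-r)P(V_1>r)\ge\rho\,u(\delta)-\frac\rho2\,u(\delta')\ge\frac\rho{40}.$$
Consequently
$$P(V_1>r)\ge\frac{2^{-j}S}{160A^2}.\tag{13}$$

Let $P_t=\int x^{t-1}d\mu(x)$ be the prior probability that offer $t$ is made. Every point $x$ counted in $\bar Q(\delta)$ has $1-x\le B2^{-j}$. For $t\le t_j$, the inequality $x^{t-1}\ge1-t(1-x)$ thus gives
$$P_t\ge\bar Q(\delta)-\eta_j/A^2\ge\bar Q(\delta)-1/S.$$
In these rounds $V_t>r$ implies $P_tV_t\ge U(\delta)\bar Q(\delta)-2/S>W+1/S$.

The window $(t_j/2,t_j]$ contains at least $t_j/4$ rounds. Windows of different cells are disjoint, and $t_j\le nS/(A^2B)\le n$. If $\beta$ bad cells remain, (13) yields
$$\Lambda:=\sum_{t\le n}P(P_tV_t>W+1/S)\ \ge\ \frac{\beta S}{640A^4B}\ \ge\ \frac{\beta A^3}{640S}.$$

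Under $\mu$, accepting the first offer with $P_tV_t>W+1/S$ earns at least $(W+1/S)(1-e^{-\Lambda})$. This cannot exceed $W$. Hence $\Lambda\le\ln(1+S)\le A$ for large $n$, and so $\beta\le640S/A^2$. ■

## 5 Conclusion

When offers may stop at an unknown rate, a common offer distribution reduces the effective number of offers from $n$ to about $\ln n/\ln\ln n$. An agent can obtain this reduction without estimating the distribution, by keeping track of records and of large improvements. Full knowledge of the distribution is worth a further factor of two in the worst case. Loss and regret have the same limit but approach it at different rates, because an informed searcher must also guard against ending up with nothing.

Our results for stochastic rules are asymptotic, and the parameters of the shortlist rule are not tuned for small $n$. The exact values for $n\ge3$ remain open. So does the case of an agent who cannot commit and reconsiders her rule after each offer.
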